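\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\threefield}[3]{$#1\mid#2\mid#3$}
\newcommand{\pmax}{p_{\max}}

\title{Simple Makespan Minimization via Pairing and Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The main theorem of Hermelin and Shabtay (2026) states that makespan minimization on a fixed number $m$ of related machines, for $n$ jobs with integer processing times at most $\pmax$, can be solved in $\widetilde{O}(\pmax^{2m+2}+n)$ time. We give a short, self-contained proof that uses no integer programming. It combines the textbook dynamic program with the pigeonhole principle: among $m+1$ equal jobs, two share a machine. One more observation lowers the exponent from $2m+2$ to $2m-1$. The proof also avoids a lemma of the original argument to which we give a counterexample.
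\end{abstract}

\section{Introduction}
\label{sec:introduction}

When processing times are small integers, a large scheduling instance consists mostly of repeated jobs. A recent line of work exploits this through algorithms for integer linear programs (ILPs) with few constraints or with a block structure~\cite{JR23,JKPT25,Roh25,JOS26}. In this vein, Hermelin and Shabtay~\cite{HS26} state a bound for makespan minimization on a fixed number of related machines that is near-linear in the number of jobs, plus a polynomial in the largest processing time.

In this paper we prove their bound directly. Almost all jobs can be tied into pairs of equal jobs without affecting the answer. Once the few unpaired jobs have been placed, all remaining processing times are even, and the instance can be divided by two. This halves the number of jobs, and it also keeps the table of the dynamic program from growing.

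\paragraph{The standard dynamic program.}
An instance of \threefield{Qm}{}{C_{\max}} has a set $J$ of $n$ jobs with positive integer processing times, or \emph{sizes}, $p_1,\ldots,p_n$, and $m$ machines with positive rational speeds $q_1,\ldots,q_m$. Write $\pmax=\max_j p_j$, $P=\sum_j p_j$ and $[m]=\{1,\ldots,m\}$. A \emph{schedule} assigns every job to a machine. Its \emph{load vector} $\ell$ lists the total size $\ell_i$ assigned to each machine~$i$, and the task is to minimize the \emph{makespan} $\max_i \ell_i/q_i$. Throughout, $m$ is fixed and hidden constants may depend on it. Arithmetic on the speeds and on $O(\log P)$-bit integers takes unit time, and $\widetilde{O}$ hides polylogarithmic factors in $n$ and~$\pmax$.

The classical dynamic program~\cite{Sahni76,HorowitzSahni76} takes the jobs one at a time, tries each on every machine, and records the load vectors that arise. It runs in $O(P^{m-1}\cdot n)$ time.

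\paragraph{Our contribution.}
By interleaving this dynamic program with pairing and halving steps, we obtain the main theorem of~\cite{HS26} in a slightly stronger form.

\begin{theorem}
\label{thm:main}
For every fixed $m$, \threefield{Qm}{}{C_{\max}} with integer processing times can be solved deterministically in $O(\pmax^{2m+1}\log^2 P+n)$ time, and in particular in $O(\pmax^{2m+2}+n)$ time.
\end{theorem}

The proof, in Sections~\ref{sec:tools} and~\ref{sec:makespan}, has two short lemmas and invokes no outside result. We then lower the exponent to $2m-1$, and in Section~\ref{sec:variants} we treat two of the variants studied in~\cite{HS26}. Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Problem & Stated in~\cite{HS26} & Proved here \\
\hline\hline
\threefield{Qm}{}{C_{\max}} & $\widetilde{O}(\pmax^{2m+2}+n)$ & $\widetilde{O}(\pmax^{2m-1}+n)$ \\
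\hline
\threefield{Qm}{cap}{C_{\max}} & $\widetilde{O}(\pmax^{4m+2}+n)$ & $\widetilde{O}(\pmax^{3m-2}+n)$ \\
\hline
\threefield{Rm}{p_{i,j}\in\{p_j,\infty\}}{C_{\max}} & $\widetilde{O}(\pmax^{2^{m+1}+2m-2}+n)$ & $\widetilde{O}(\pmax^{2m-1}+n)$ \\
\end{tabular}
\caption{Running times for fixed $m$ and integer processing times.}
\label{tab:results}
\end{table}

\paragraph{Previous work.}
Hermelin and Shabtay encode the problem as an ILP with $m+1$ constraints and exponentially large objective coefficients, and call the solver of Jansen and Rohwedder~\cite{JR23}. Their reduction is not correct as written. Lemma~1 of~\cite{HS26} asserts that, with the jobs in non-decreasing order of size, makespan at most $C$ is attainable whenever some non-negative integers $x_{i,j}$ satisfy
\[
\sum_{i,j}x_{i,j}=n,\qquad
\sum_j p_jx_{i,j}\le q_iC\ \text{ for all } i\in[m],\qquad
\sum_{i,j}n^jx_{i,j}\ge\sum_j n^j.
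\]
Take two unit-speed machines, sizes $1,3,3,3$ and $C=4$. Set $x_{i,1}=x_{i,4}=1$ for $i=1,2$, and set the other variables to zero. All three conditions hold, the last as $520\ge340$. Yet the total size is $10>2C$.

Bounds with an unspecified exponent $O(m)$ follow from algorithms for combinatorial $n$-fold ILPs, using one block per job size and one linking constraint per machine. Rohwedder~\cite{Roh25} and Gupta et al.~\cite{GJSZ25} use the Steinitz lemma, and their bounds multiply $\pmax^{O(m)}$ by $n$. Jansen, Ohnesorge and Schumacher~\cite{JOS26} avoid this factor, using structural properties of lexicographically minimal solutions and a solver for integer programs in fixed dimension.

The closest work is the $n$-fold algorithm of Jansen, Kahler, Pirotton and Tutas~\cite{JKPT25}, which builds on~\cite{JR23} and gives $\widetilde{O}(\pmax^{O(m)}+n)$ time here. It sets aside a few elements of each block, halves the rest, and keeps the right-hand sides in a small box. Our algorithm follows this scheme, and our contribution is to show how little it needs for makespan minimization. Their more general algorithm relies on the support bound of Eisenbrand and Shmonin~\cite{ES06}, on the solver of~\cite{JR23} for its base cases, and on convolution to combine blocks. We replace the first by the pigeonhole principle and the other two by the textbook update. Rounding down removes the need for slack variables and for even right-hand sides.

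Both of our steps are also known for subset sum, which corresponds to two machines. Replacing two of three equal items by their sum is a standard device that goes back to Lawler's work on knapsack~\cite{Lawler79}; see Koiliaris and Xu~\cite[Section~2.2]{KX17}. Chen, Lian, Mao and Zhang~\cite[Section~6.1.1]{CLMZ24} test a target digit by digit, dividing the instance at each step. Bit-by-bit dynamic programs for knapsack are folklore in programming contests as well.

\section{Pairing and halving}
\label{sec:tools}

We say that a job set $J$ \emph{fits} a vector $v\in\mathbb{Z}^m$ if some schedule of $J$ has load vector $\ell\le v$. Inequalities and rounding of vectors are coordinatewise, and $e_i$ is the $i$th unit vector. In particular, the empty set fits $v$ if and only if $v\ge0$. The algorithm consists of the following three reductions.

\begin{lemma}
\label{lem:rules}
Let $J$ be a set of jobs and let $v\in\mathbb{Z}^m$.
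\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that more than $m$ jobs of $J$ have size $a$, and obtain $J'$ by replacing two of them with one job of size $2a$. Then $J$ fits $v$ if and only if $J'$ fits $v$.
\item Obtain $J'$ by deleting a job of size $a$. Then $J$ fits $v$ if and only if $J'$ fits $v-ae_i$ for some $i\in[m]$.
\item Suppose that all sizes in $J$ are even, and obtain $J'$ by halving them. Then $J$ fits $v$ if and only if $J'$ fits $\lfloor v/2\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In any schedule of $J$, two jobs of size $a$ share a machine. Equal jobs are interchangeable, so we may assume that these are the two replaced jobs. Merging them gives a schedule of $J'$ with the same loads. Conversely, splitting the new job in place turns a schedule of $J'$ into one of $J$ with the same loads.

(b) The index $i$ is the machine that receives the deleted job.

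(c) The load vectors of $J$ are the vectors $2\ell$, where $\ell$ is a load vector of $J'$. Since $\ell$ is integral, $2\ell\le v$ is equivalent to $\ell\le\lfloor v/2\rfloor$.
\end{proof}

\section{Makespan minimization on related machines}
\label{sec:makespan}

We now prove Theorem~\ref{thm:main}, assuming $n\ge2$. Makespan at most $C$ is attainable if and only if $J$ fits the vector $c$ with $c_i=\min\{P,\lfloor q_iC\rfloor\}$. The optimal makespan equals $L/q_i$ for some machine $i$ and some $L\in\{1,\ldots,P\}$. We find it by running a binary search over $L$ for each $i$, and taking the smallest attainable value found. It therefore suffices to decide, for $O(\log P)$ vectors $c$, whether $J$ fits~$c$.

To decide this, we maintain a set $S$ of vectors, initially $S=\{c\}$, and repeat the following \emph{round} until $J$ is empty.
\begin{enumerate}
\item \textbf{Pair.} Mark all jobs as \emph{single}. While more than $m$ single jobs have the same size $a$, replace two of them with a \emph{double} job of size $2a$.
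\item \textbf{Assign.} For each single job in turn, of size $a$ say, delete it from $J$ and set
\[
S\leftarrow\{v-ae_i : v\in S,\ i\in[m]\}.
\]
\item \textbf{Halve.} Only double jobs remain. Halve their sizes and set $S\leftarrow\{\lfloor v/2\rfloor : v\in S\}$.
\end{enumerate}
At the end, we accept if and only if $S$ contains a non-negative vector.

By Lemma~\ref{lem:rules}, no step changes the truth value of the statement ``$J$ fits some vector in $S$''. At the start this statement is the question being asked, and at the end it is the acceptance condition. So the answer is correct.

Each round at least halves the number of jobs, so there are at most $1+\log_2 n$ rounds. A surviving size is doubled once and then halved, so all sizes are at most $\pmax$ at the start of every round. Hence Step~1 leaves at most $m\pmax$ single jobs, and their total size is at most
\[
D=m\pmax^2.
\]
It remains to bound $S$. Define its \emph{width} as the maximum of $v_i-v'_i$ over all $v,v'\in S$ and $i\in[m]$.

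\begin{lemma}
\label{lem:width}
The width of $S$ is at most $D$ at the start of every round, and at most $2D$ at all times.
\end{lemma}

\begin{proof}
The initial width is $0$. Suppose that a round starts with width at most $D$. Every vector produced in Step~2 comes from a vector present at the start of the round by lowering each coordinate by an amount between $0$ and $D$. So the width stays at most $2D$. Step~3 brings it back to at most $D$, because $x\le y+2D$ implies $\lfloor x/2\rfloor\le\lfloor y/2\rfloor+D$.
\end{proof}

By Lemma~\ref{lem:width}, we can store $S$ in a Boolean array with $(2D+1)^m=O(\pmax^{2m})$ cells, indexed relative to the coordinatewise minimum of $S$. An update of $S$ takes time linear in the size of this array, and a round makes $O(\pmax)$ updates. We store $J$ as the numbers $n_a$ of jobs of each size $a$, which we compute for the input once, in $O(n+\pmax)$ time. Step~1 then takes $O(\pmax)$ time, since size $a$ yields $\max\{0,\lceil(n_a-m)/2\rceil\}$ double jobs. One test thus takes $O(\pmax^{2m+1}\log n)$ time, and finding the optimal makespan takes $O(\pmax^{2m+1}\log^2P+n)$ time.

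To output a schedule, run the test for the optimal makespan with back-pointers, and trace back from a non-negative final vector. This selects a machine for every single job. A single job of size $a$ in round $k=0,1,\ldots$ stands for $2^k$ input jobs of size $a$, and we place all of them on its machine. This undoes the reductions of Lemma~\ref{lem:rules}, so the resulting load vector is at most $c$. Writing out the schedule takes $O(n)$ time.

Finally, let $N=\pmax^{2m+2}+n$. Then $\pmax^{2m+1}\le N^{1-1/(2m+2)}$ and $P\le N^2$, so the running time is $O(N)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{A smaller table.}
Most cells of the array are never used. Let $s(v)=\sum_i v_i$. We claim that $s(v)-s(v')\le m$ for all $v,v'\in S$ at all times. This holds initially, and an update in Step~2 lowers all sums by the same amount. In Step~3 we have
\[
\frac{s(v)-m}{2}\le s(\lfloor v/2\rfloor)\le\frac{s(v)}{2},
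\]
so two new sums differ by at most $(m+m)/2=m$, which proves the claim. We may therefore index a vector by its first $m-1$ coordinates and its sum, each relative to its minimum over $S$. The array now has $(m+1)(2D+1)^{m-1}=O(\pmax^{2m-2})$ cells, which gives:

\begin{corollary}
\label{cor:sharper}
For every fixed $m$, \threefield{Qm}{}{C_{\max}} with integer processing times can be solved in $O(\pmax^{2m-1}\log^2P+n)$ time.
\end{corollary}

\section{Two variants}
\label{sec:variants}

In \threefield{Qm}{cap}{C_{\max}}, machine $i$ may receive at most $b_i$ jobs, where we may assume $b_i\le n$ and $\sum_i b_i\ge n$. We extend load vectors by $m$ coordinates that count the jobs on each machine, and start from $S=\{(c,b)\}$. A double job counts as two jobs, and counts as one again after it is halved. Assigning a single job of size $a$ to machine $i$ subtracts $ae_i+e_{m+i}$. Pairing preserves the extended load vectors, and Step~3 divides all their coordinates by two. So the algorithm is correct for the same reasons as before.

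In one round, Step~2 lowers each new coordinate by at most $m\pmax$. By the proof of Lemma~\ref{lem:width}, these coordinates have width at most $2m\pmax$. The claim about sums applies separately to the first $m$ and the last $m$ coordinates. The array therefore needs $O(\pmax^{2m-2}\cdot\pmax^{m-1})$ cells, and a round still makes $O(\pmax)$ updates. We obtain:

\begin{theorem}
For every fixed $m$, \threefield{Qm}{cap}{C_{\max}} with integer processing times can be solved in $O(\pmax^{3m-2}\log^2P+n)$ time.
\end{theorem}

In \threefield{Rm}{p_{i,j}\in\{p_j,\infty\}}{C_{\max}}, all speeds are $1$, and each job must be placed within its own non-empty set of eligible machines. We now pair two single jobs only while more than $m$ single jobs share both their size and their eligible set. The double job inherits this set. Such jobs are interchangeable, so the proof of Lemma~\ref{lem:rules}(a) applies. In Step~2, the index $i$ ranges over the eligible machines only.

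A round now has at most $2^m m\pmax$ single jobs, so Lemma~\ref{lem:width} holds with $D=2^m m\pmax^2$. The claim about sums is unaffected. Only the constants have changed, and so:

\begin{theorem}
For every fixed $m$, \threefield{Rm}{p_{i,j}\in\{p_j,\infty\}}{C_{\max}} with integer $p_j$ can be solved in $O(\pmax^{2m-1}\log^2P+n)$ time.
\end{theorem}

\section{Discussion}

The bound of Hermelin and Shabtay for \threefield{Qm}{}{C_{\max}} follows from three elementary reductions and one invariant. The additive term $n$ is spent only on reading the input and writing the schedule. If the number of jobs of each size is given, the optimal makespan is found in time polylogarithmic in $n$ and polynomial in $\pmax$. We have not revisited the results of~\cite{HS26} on rejection, release dates or two unrelated machines.

Our aim was a short proof, and we do not claim the best exponents. For $m=2$, more elaborate subset sum algorithms are faster~\cite{CLMZ24}. In our analysis each additional machine costs a factor of $\pmax^2$, because the single jobs of a round can have total size $\Theta(\pmax^2)$. It would be interesting to know whether an equally short argument can reduce this factor to $\pmax$.

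\end{document}
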